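# LEXICOGRAPHIC LINEAR BANDITS WITHOUT A TRADE-OFF CONSTANT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines how fast multiobjective stochastic linear bandits (MOSLB) can be learned under lexicographic ordering when nothing is assumed about how the objectives trade off. Existing $\widetilde O(\sqrt T)$ guarantees need a finite trade-off constant $\lambda$, and compactness of the arm set has been claimed to supply one. We show that compactness does not even give learnability: on one convex body in $\mathbb R^3$, every algorithm has linear regret on some fixed instance with three objectives. For semialgebraic arm sets, however, the constant is unnecessary. With any number of objectives, our algorithm has regret $\widetilde O(T^{2/3})$ on every instance, and $\widetilde O(\sqrt T)$ when there are finitely many arms with random features. With two objectives, these bounds become $\widetilde O(\sqrt T)$ and $O(\ln^2T)$. All the exponents are optimal. We also give an exact geometric criterion for each polynomial rate on a fixed compact arm set, when gains may not cancel losses.

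## 1 INTRODUCTION

Many sequential decision problems have several objectives of unequal priority. A treatment plan, for example, may have to be effective first, safe second and cheap third. Lexicographic bandits model this by letting each objective break only the ties left by the objectives before it (Tekin & Turgay, 2018; Hüyük & Tekin, 2021).

In the MOSLB model, the agent sees a compact arm set $\mathcal D_t\subset\mathbb R^d$ at round $t$, plays $x_t\in\mathcal D_t$, and observes
$$y_t^i=\langle\theta_*^i,x_t\rangle+\eta_t^i,\qquad i\in[m],\quad m\ge2 .$$
Let $x_t^*$ be a lexicographically optimal arm and $\Delta_t^i=\langle\theta_*^i,x_t^*-x_t\rangle$. We consider
$$R^i(T)=\sum_{t\le T}\Delta_t^i,\qquad R(T)=\max_iR^i(T),\qquad R_+^j(T)=\sum_{t\le T}\max_{i\le j}\Delta_t^i ,$$
and write $R_+=R_+^m$. Here $R^i$ is the usual general regret. The stricter measure $R_+$ does not let gains cancel losses.

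The manuscript that formulated this model (Anonymous; see also Xue et al., 2025a) proves $R^i(T)=\widetilde O((1+\lambda^{i-1})d\sqrt T)$, given a constant $\lambda$ such that
$$\langle\theta_*^i,x-x_t^*\rangle\le\lambda\max_{j<i}\langle\theta_*^j,x_t^*-x\rangle\quad\text{for all }i\ge2,\ t\le T,\ x\in\mathcal D_t.\tag{1}$$
It argues that compactness always yields such a $\lambda$, so that the result has the same scope as ordinary linear bandits.

Condition (1) breaks down in two basic examples.

* **The unit disc.** Take $\theta_*^1=e_1$ and $\theta_*^2=e_2$. The arm $(\cos\varphi,\sin\varphi)$ gains $\sin\varphi$ on the second objective and loses $1-\cos\varphi$ on the first. No finite $\lambda$ exists. The compactness argument overlooks that a ratio can diverge while its numerator tends to zero.
* **Two arms with a random feature.** Let $c_t$ be uniform on $[0,1]$, let $s\in[1/4,3/4]$, and take
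$$\mathcal D_t=\{0,(c_t,1)/2\},\qquad\theta_*^1=(1,-s)/2,\qquad\theta_*^2=-\theta_*^3=e_2.\tag{2}$$
Then $\lambda\ge2/(s-c_t)$ whenever $c_t<s$. So $\lambda$ is typically of order $T$ or more, and the bound is vacuous for $i\ge2$.

This leaves open which arm sets are learnable, and at what rate. Table 1 gives our answer. A third objective moves each of the last three classes one step along the sequence of exponents $0,\frac12,\frac23,1$.

Table 1: Optimal instance-wise regret, up to logarithmic factors. Upper bounds hold for $R_+$ throughout each class. Lower bounds hold for $R$ on some member of the class, and in the third row on every fixed set whose convex hull is not a polytope.

| Arm sets | $m=2$ | $m\ge3$ |
|---|---|---|
| Fixed polytope | $1$ | $1$ |
| Finite semialgebraic, i.i.d. contexts | $1$ | $T^{1/2}$ |
| Semialgebraic, fixed or with i.i.d. contexts | $T^{1/2}$ | $T^{2/3}$ |
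| Fixed compact | $T^{2/3}$ | $T$ |

The main difficulty is that the optimal arm is a discontinuous function of $\theta_*$. The lower objectives affect it only at exact ties, and a noisy estimate destroys those ties. We cover the parameter space by countably many closed pieces on which the optimal arm is stable. Moving the estimate onto the correct piece restores the ties. Errors then do not compound from one objective to the next, so the exponents stop growing at $m=3$.

## 2 RELATED WORK

We review the two relevant lines of work and record the ideas we borrow. Throughout, $\|\cdot\|$ is the Euclidean norm, also on tuples of vectors, and $\|x\|_V^2=x^\top Vx$.

### 2.1 STOCHASTIC BANDITS

With one objective, $\widetilde O(d\sqrt T)$ regret is attainable on all compact arm sets (Abbasi-Yadkori et al., 2011). Rusmevichientong & Tsitsiklis (2010) use forced exploration when the best arm is a Lipschitz function of the parameter. Bastani et al. (2021) and Hao et al. (2020) show that diverse contexts provide exploration for free. We use that effect within the span of the optimal arms, with no diversity assumption. The conflict between regret and estimation behind our $T^{2/3}$ lower bound is studied in minimax form by Simchi-Levi & Wang (2023) and Ma et al. (2026).

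Our rates are instance-wise, as in Kleinberg & Slivkins (2010) and Bousquet et al. (2021). Selecting the first plausible closed hypothesis, and the topological limits of doing so, go back to Cover (1973) and Dembo & Peres (1994). The first step of Lemma 3 is a generic regularity statement of the kind proved by Daniilidis & Pang (2011).

### 2.2 MULTIOBJECTIVE BANDITS

Tekin & Turgay (2018) treat two objectives by being optimistic about the second among the candidates for the first, a device we also use. Hüyük & Tekin (2021) obtain $\widetilde O(T^{2/3})$ for finitely many fixed arms, under a priority-based regret that $R_+$ dominates.

Later general-regret bounds cover linear, Lipschitz, multi-armed and low-rank models (Xue et al., 2025a;b; 2026a;b). All of them depend on a finite trade-off constant. This includes the two-objective algorithm of Xue et al. (2025b), which does not need to know its value. Our bounds hold when no such constant exists.

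## 3 ALGORITHMS

We first treat a fixed arm set, and then give an algorithm for random arm sets. Arms lie in the unit ball, and $\theta_*\in\Theta=\{(\theta^1,\dots,\theta^m):\|\theta^i\|\le1\}$. After passing to a subspace, we may assume that no proper subspace contains the arm set almost surely. The noise is conditionally $1$-sub-Gaussian in upper bounds and independent $N(0,1)$ in lower bounds. Lower bounds allow the algorithm to know $T$.

Constants in $O(\cdot)$ may depend on the instance, including $d$ and $m$, but not on $T$. We use two further terms.

* A regret $Z(T)$ is **weakly $O(f)$** if for every $\theta$ there is $k$ with $\mathbb P_\theta(Z(T)\le kf(T))\ge9/10$ for all $T\ge k$.
* An algorithm **suffers $f$** if there are a fixed $\theta$ and $\zeta>0$ with $\mathbb P_\theta(R(T)>\zeta f(T))>1/10$ for infinitely many $T$.

The **canonical arm** of a compact set under $\theta$ is its unique lexicographic maximizer for the list $(\theta^1,\dots,\theta^m,e_1,\dots,e_d)$. We take $x_t^*$ to be the canonical arm under $\theta_*$.

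### 3.1 WARM-UP: SPLO

Let $\mathcal D_t=\mathcal D$, with canonical arm $x(\theta)$. For an orthonormal frame $U=(u_1,\dots,u_d)$, let $X(U)$ be the lexicographic maximizer over $\mathcal D$ for the list $U$.

**Definition 1** *For $\alpha>0$, the set $\mathcal D$ is $\alpha$-regular if the set of frames is a countable union of closed sets, on each of which $\|X(U)-X(U')\|\le L\|U-U'\|^\alpha$ for some $L$.*

In that case $\Theta$ is covered by compact sets $F_1,F_2,\dots$ on which $x(\cdot)$ is $\alpha$-Hölder (Appendix B). Fix a basis $b_1,\dots,b_d\in\mathcal D$, and let $B$ be the matrix with these rows.

---
**Algorithm 1** Stratified Projection under Lexicographic Ordering (SPLO)

**Input:** the cover $(F_k)$ and nondecreasing positive integers $(n_t)$. At round $t$:

1. If some $b_j$ has been explored fewer than $n_t$ times, explore it and end the round.
2. Let $\bar y^i\in\mathbb R^d$ hold the mean exploration rewards for objective $i$. Let $\hat\theta_t$ be the projection of $(B^{-1}\bar y^i)_{i\in[m]}$ onto $\Theta$.
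3. Find the least $k$ with $\operatorname{dist}(\hat\theta_t,F_k)\le r_t:=2\|B^{-1}\|\sqrt{md\ln(t+1)/n_t}$.
4. Play $x(\tilde\theta_t)$, where $\tilde\theta_t$ is a point of $F_k$ nearest to $\hat\theta_t$.
---

A set is semialgebraic if it is a finite Boolean combination of sets defined by polynomial inequalities. Finite sets, polytopes, ellipsoids and spectrahedra are examples.

**Theorem 1** *Let $\mathcal D$ be compact, $\alpha>0$ and $\rho=2/(2+\alpha)$.*

*(i) If $\mathcal D$ is $\alpha$-regular, then SPLO with $n_t=\lceil t^\rho\rceil$ has $\mathbb ER_+(T)=O(T^\rho)$ for every $m$ and $\theta_*$. Every semialgebraic $\mathcal D$ is $1$-regular. If $\operatorname{conv}\mathcal D$ is a polytope, a suitable cover and $n_t=\lceil\ln^2(t+1)\rceil$ give $O(\ln^2T)$.*

*(ii) Suppose $m\ge d+1$ and $0$ is interior to $\operatorname{conv}\mathcal D$. If some algorithm has $R_+$ weakly $O(T^\rho)$, then $\mathcal D$ is $\alpha$-regular. If some algorithm has $R$ weakly $O(T^\rho)$, then $\mathcal D$ is $2(1-\rho)$-regular.*

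*(iii) Some planar convex body, with $0$ in its interior, is $\alpha$-regular but not $\alpha'$-regular for any $\alpha'>\alpha$.*

**Remark:** Under the hypotheses of (ii), the rate $T^{2/(2+\alpha)}$ is attainable for $R_+$ if and only if $\mathcal D$ is $\alpha$-regular, with no logarithmic loss. Every exponent in $(0,1)$ is optimal for some arm set. For the general regret, an exponent below $1$ is attainable if and only if $\mathcal D$ is $\alpha$-regular for some $\alpha>0$.

### 3.2 IMPROVED ALGORITHM: SOLO

SPLO needs a fixed arm set and learns only from its exploration rounds. We now remove both restrictions.

In the **semialgebraic model**, $\mathcal D_t=\mathcal D(c_t)$, where $\{(c,x):x\in\mathcal D(c)\}$ is a known semialgebraic set and each $\mathcal D(c)$ is nonempty and compact. The observed contexts $c_t\in[0,1]^p$ are i.i.d. and independent of the past. Their density is unknown and lies between $1/\kappa$ and $\kappa$ for an unknown $\kappa$. The model is **finite** if $\mathcal D(c)=\{a_1(c),\dots,a_K(c)\}$ for semialgebraic maps $a_j$. Arms may be tied on any of the objectives with positive probability.

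Let $x(\theta,c)$ be the canonical arm of $\mathcal D(c)$. Fix semialgebraic selections $b_1(c),\dots,b_d(c)\in\mathcal D(c)$ with the same span as $\mathcal D(c)$. For a subspace $W$, let $x_W(\theta,c)$ be the canonical arm of $\mathcal D(c)\cap W$, or $b_1(c)$ if that set is empty. It depends on $\theta$ only through the projection $P_W\theta=(P_W\theta^i)_{i\in[m]}$.

The next proposition takes the place of condition (1).

**Proposition 1** *In the semialgebraic model, there are compact semialgebraic sets $F_1,F_2,\dots$ covering $\Theta$, subspaces $W_k$ and constants $L_k$ with the following properties. For every $\theta\in F_k$, we have $x(\theta,c)\in W_k$ for almost every $c$, and for every $r>0$,*
$$\int_{[0,1]^p}\ \sup_{\theta'\in F_k:\ \|P_{W_k}(\theta'-\theta)\|\le r}\|x_{W_k}(\theta',c)-x_{W_k}(\theta,c)\|\,dc\le L_kr.\tag{3}$$
*In the finite model, $W_k$ can be taken to be the smallest subspace containing $x(\theta,c)$ for almost every $c$, simultaneously for all $\theta\in F_k$.*

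---
**Algorithm 2** Stratified Optimism under Lexicographic Ordering (SOLO)

**Input:** the pairs $(F_k,W_k)$ and nondecreasing positive integers $(n_t)$. At round $t$:

1. If fewer than $n_t$ rounds have been forced, force this one: play $b_j(c_t)$ for a uniform $j\in[d]$ and end the round.
2. Set $V_t=I+\sum_{s<t}x_sx_s^\top$, $\ \hat\theta_t^i=V_t^{-1}\sum_{s<t}y_s^ix_s$ and $\gamma_t=1+\sqrt{d\ln t+2\ln(mt^2)}$.
3. Let $\mathcal C_t=\{\theta\in\Theta:\max_i\|\theta^i-\hat\theta_t^i\|_{V_t}\le\gamma_t\}$. If it is empty, play $b_1(c_t)$ and end the round.
4. Find the least $k$ with $F_k\cap\mathcal C_t\ne\emptyset$.
5. Among the arms $x_{W_k}(\theta,c_t)$ with $\theta\in F_k\cap\mathcal C_t$, play one that maximizes $\langle\hat\theta_t^2,\cdot\rangle$ up to $1/t$.
---

The choice in step 5 can be made by a semialgebraic, hence measurable, rule for each $k$.

**Theorem 2** *The following hold for every $m\ge2$ and every $\theta_*\in\Theta$.*

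*(i) In the semialgebraic model, SOLO with $n_t=\lceil t^\beta\rceil$ and $\beta\in[1/2,2/3]$ satisfies*
$$\mathbb ER_+^2(T)=\widetilde O(T^\beta),\qquad\mathbb ER_+(T)=\widetilde O(T^{1-\beta/2}).$$
*(ii) In the finite model, SOLO with $n_t=\lceil\ln^2(t+1)\rceil$ satisfies*
$$\mathbb ER_+^2(T)=O(\ln^2T),\qquad\mathbb ER_+(T)=O(\sqrt{T\ln T}).$$

**Remark:** In (i), $\beta=2/3$ gives $\widetilde O(T^{2/3})$ on all objectives. The choice $\beta=1/2$ gives $\widetilde O(\sqrt T)$ on the first two and $\widetilde O(T^{3/4})$ on the rest. Part (ii) gives a square-root rate on every objective in problems such as (2), where $\lambda$ grows with $T$.

## 4 LOWER BOUNDS

We first show that the exponents in Theorem 2 cannot be improved, including the trade-off in $\beta$.

**Theorem 3** *(i) Let $\mathcal D$ be any fixed compact semialgebraic set whose convex hull is not a polytope. Every algorithm suffers $\sqrt T$. If $m\ge3$ and $\beta\in[1/2,2/3]$, every algorithm with $R^1$ weakly $O(T^\beta)$ suffers $T^{1-\beta/2}$. In particular, for $m\ge3$ every algorithm suffers $T^{2/3}$.*

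*(ii) For $m\ge3$ and the arm sets in (2), every algorithm suffers $\sqrt T$.*

Without algebraic structure, the rates deteriorate.

**Theorem 4** *(i) For $m=2$, every fixed compact arm set admits an algorithm with $\mathbb ER_+(T)=\widetilde O(T^{2/3})$. On some planar convex body, every algorithm suffers $T^{2/3}$.*

*(ii) There is a convex body in $\mathbb R^3$ on which, for every $m\ge3$, every algorithm suffers $T$.*

**Remark:** Bounds proved under (1) remain valid when (1) holds. These theorems show that no algorithm extends them to all compact arm sets. In Theorem 4(ii), the hard instance does not change with $T$, so no instance-dependent constant can restore a sublinear bound.

## 5 CONCLUSION AND FUTURE WORK

Whether a lexicographic linear bandit can be learned is decided by the geometry of its arm sets. Semialgebraic sets are learnable without a trade-off constant, at the optimal rates in Table 1, while a convex body in three dimensions can be unlearnable.

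Our constants depend on the instance, and we make no claim of computational efficiency. Explicit constants and efficient implementations for particular arm sets remain open. So does an exact counterpart of Theorem 1 for $R$, or for $m\le d$.

## REFERENCES

Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.

Anonymous. Multiobjective stochastic linear bandits under lexicographic ordering. Manuscript.

H. Bastani, M. Bayati, K. Khosravi. Mostly exploration-free algorithms for contextual bandits. Management Science, 2021.

J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

O. Bousquet, S. Hanneke, S. Moran, R. van Handel, A. Yehudayoff. A theory of universal learning. STOC, 2021.

T. Cover. On determining the irrationality of the mean of a random variable. Ann. Statist., 1973.

A. Daniilidis, C. H. J. Pang. Continuity and differentiability of set-valued maps revisited in the light of tame geometry. J. London Math. Soc., 2011.

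A. Dembo, Y. Peres. A topological criterion for hypothesis testing. Ann. Statist., 1994.

L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge, 1998.

B. Hao, T. Lattimore, C. Szepesvári. Adaptive exploration in linear contextual bandit. AISTATS, 2020.

A. Hüyük, C. Tekin. Multi-objective multi-armed bandit with lexicographically ordered and satisficing objectives. Machine Learning, 2021.

R. Kleinberg, A. Slivkins. Sharp dichotomies for regret minimization in metric spaces. SODA, 2010.

W. Ma, T. T. Cai, Y. Wei. Optimal regret–inference tradeoffs in bandits: a geometric characterization. arXiv:2612.06557, 2026.

P. Rusmevichientong, J. Tsitsiklis. Linearly parameterized bandits. Math. Oper. Res., 2010.

D. Simchi-Levi, C. Wang. Multi-armed bandit experimental design: online decision-making and adaptive inference. AISTATS, 2023.

C. Tekin, E. Turgay. Multi-objective contextual multi-armed bandit with a dominant objective. IEEE Trans. Signal Process., 2018.

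B. Xue et al. Multiple trade-offs: an improved approach for lexicographic linear bandits. AAAI, 2025a.

B. Xue et al. Lexicographic Lipschitz bandits: new algorithms and a lower bound. JMLR, 2025b.

B. Xue et al. Beyond the lower bound: bridging regret minimization and best arm identification in lexicographic bandits. AAAI, 2026a.

B. Xue et al. Efficient online lexicographic generalized low-rank matrix bandits. arXiv:2608.04324, 2026b.

## A AUXILIARY RESULTS

**Semialgebraic facts.** We use the following standard results (Bochnak et al., 1998; van den Dries, 1998).

* **(S1)** Sets and maps defined from semialgebraic ones by first-order formulas are semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection.
* **(S2)** The domain of a semialgebraic map splits into finitely many cells on which the map is analytic. Each cell is a point or a submanifold that is the image of an open box under a semialgebraic analytic diffeomorphism. A semialgebraic subset of a box with empty interior is null, is nowhere dense, and has smaller dimension.
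* **(S3)** If $\phi(a,s)$ is bounded and semialgebraic, with $s$ in an interval, then its total variation in $s$ is bounded uniformly in $a$. This holds because the number of monotone pieces is uniformly bounded.

By (S2), the domain of a semialgebraic map is a countable union of compact semialgebraic sets on which the map is Lipschitz.

**Change of measure.** Fix an algorithm and a horizon $T$. A trajectory is the sequence of contexts and played arms. In lower bounds, unspecified objectives are set to zero.

**Lemma 1** *For every event $\mathcal E$, the map $\theta\mapsto\mathbb P_\theta(\mathcal E)$ is continuous. Suppose $\theta_j\to\theta$, and let $G_j,G$ be functions of the trajectory with $G_j\to G$ almost surely under $\mathbb P_\theta$. If $\mathbb P_{\theta_j}(G_j\le0)\ge9/10$ for all $j$, then $\mathbb P_\theta(G\le0)\ge9/10$.*

**Proof.** The chain rule and Pinsker's inequality give $\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta'})\le\sqrt T\|\theta-\theta'\|/2$. Hence $\mathbb P_\theta(G_j\le0\text{ infinitely often})\ge9/10$, and $G\le0$ almost surely on that event. $\square$

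Consider a compact family of instances along which the regret converges as in Lemma 1. Suppose each instance has a $k$ such that a given regret bound, possibly involving $k$, holds with probability at least $9/10$ for all $T\ge k$. The instances sharing a value of $k$ form a closed set. By Baire's theorem, one $k$ works on a nonempty relatively open set. We call this **uniformizing** the bound.

**Lemma 2** *Let $\mathcal E,\mathcal E'$ be sets of trajectories with $\mathbb P_\theta(\mathcal E)\ge3/4$ and $\mathbb P_{\theta'}(\mathcal E')\ge3/4$. If*
$$\mathcal I:=\sum_{t\le T}\sum_{i\le m}\langle\theta^i-\theta'^i,x_t\rangle^2\le1/4\quad\text{on }\mathcal E,$$
*then $\mathcal E\cap\mathcal E'\neq\emptyset$.*

**Proof.** Stop just before observing the reward of the first round at which the partial sum of $\mathcal I$ exceeds $1/4$. The two laws of the stopped history have relative entropy at most $1/8$, so their total variation distance is at most $1/4$. No stopping occurs on $\mathcal E$, so the stopped history determines whether $\mathcal E$ holds. Thus $\mathbb P_{\theta'}(\mathcal E)\ge1/2$. $\square$

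**Planar bodies.** Let $u(\varphi)=(\cos\varphi,\sin\varphi)$. Take distinct $\varphi_1,\varphi_2,\ldots\in[0,1]$ and weights $w_j>0$ with $\sum_jw_j\le1$. Put $g_j=u(\varphi_j+\pi/2)$ and
$$\mathcal Z=\Big\{\sum_j\sigma_jw_jg_j:\ \sigma_j\in[-1,1]\Big\}.\tag{4}$$
This is a convex body in the unit disc with $0$ in its interior. Linear functionals are maximized over it term by term, and $\langle u(\varphi),g_j\rangle=\sin(\varphi-\varphi_j)$. In a lexicographic maximizer, $\sigma_j$ is the sign of the first objective that does not vanish on $g_j$.

## B PROOF OF THEOREM 1

**Part (i).** We first construct the cover. Apply Gram–Schmidt to $(\theta^1,\dots,\theta^m,e_1,\dots,e_d)$, discarding dependent vectors, to obtain a frame $U(\theta)$. Each earlier functional is constant on the arms that survive it, so $x(\theta)=X(U(\theta))$.

Fix the positions of the retained vectors, and require their determinant to have absolute value at least $1/l$. This defines a compact subset of $\Theta$. On it $U(\cdot)$ is Lipschitz, being a smooth function of the retained vectors. Countably many such sets cover $\Theta$. Intersecting them with the preimages of the sets in Definition 1 gives the $F_k$.

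Let $k_*$ be the least index with $\theta_*\in F_{k_*}$, and let $L$ be the Hölder constant there. The distance $\sigma$ from $\theta_*$ to $\bigcup_{k<k_*}F_k$ is positive. Choose $t_0$ so that $r_t<\sigma/2$ for $t>t_0$.

The exploration times are deterministic. At any other round, $\varepsilon_t=\|\hat\theta_t-\theta_*\|$ therefore satisfies
$$\mathbb P(\varepsilon_t>s)\le2md\exp\!\big(-n_ts^2/(2md\|B^{-1}\|^2)\big).$$
Hence $\mathbb P(\varepsilon_t>r_t)\le2md/(t+1)^2$ and $\mathbb E(2\varepsilon_t)^\alpha\le Cn_t^{-\alpha/2}$.

If $t>t_0$ and $\varepsilon_t\le r_t$, step 3 selects $k_*$. Then $\|\tilde\theta_t-\theta_*\|\le2\varepsilon_t$, so every $\Delta_t^i$ is at most $L(2\varepsilon_t)^\alpha$. Any round costs at most $2$, and so
$$\mathbb ER_+(T)\le2dn_T+2t_0+4md+CL\sum_{t\le T}n_t^{-\alpha/2}.$$
This is $O(T^\rho)$ because $1-\rho\alpha/2=\rho$.

If $\mathcal D$ is semialgebraic, then so is $X$, and (S2) gives $1$-regularity. If $\operatorname{conv}\mathcal D$ is a polytope, then $x(\theta)$ is one of its vertices and has semialgebraic level sets. We may then choose the $F_k$ with $L=0$.

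**Part (ii).** For a frame $U$, set $u_{d+1}=-\sum_{i\le d}u_i/\sqrt d$. For $a\in[0,1/2]^{d+1}$, define
$$\theta^i(U,a)=u_i/2+a_iu_1,\qquad i\le d+1.$$
The optimal arm is $X(U)$. For $z=X(U)-y$ with $y\in\operatorname{conv}\mathcal D$, we have $\langle u_1,z\rangle\ge0$. Since $u_1,\dots,u_{d+1}$ positively span $\mathbb R^d$, it follows that $\max_i\langle\theta^i,z\rangle\ge\gamma\|z\|$ for some $\gamma=\gamma(d)>0$.

Put $S(x)=\sum_t\|x_t-x\|$ for the statement about $R_+$, and $S(x)=\|\sum_t(x_t-x)\|$ for the statement about $R$. In either case the regret is at least $\gamma S(X(U))$, and
$$T\|x-x'\|\le S(x)+S(x').\tag{5}$$
By hypothesis, every pair $(U,a)$ lies in one of the sets
$$E_k=\{(U,a):\mathbb P_{\theta(U,a)}(S(X(U))\le kT^\rho)\ge9/10\text{ for all }T\ge k\}.$$

These sets are closed, although $X$ is discontinuous. Indeed, let $(U_j,a_j)\in E_k$ converge to $(U,a)\in E_{k'}$, and pass to a subsequence with $X(U_j)\to y$. Lemma 1 gives $\mathbb P_{\theta(U,a)}(S(y)\le kT^\rho)\ge9/10$ for $T\ge k$. Then (5) gives $T\|y-X(U)\|\le(k+k')T^\rho$ for all large $T$. Hence $y=X(U)$ and $(U,a)\in E_k$.

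For each closed ball $Q$ in the cube with rational centre and positive rational radius, the set $H_{k,Q}=\{U:\{U\}\times Q\subset E_k\}$ is closed. Baire's theorem, applied to the cube for each fixed $U$, shows that these sets cover all frames. It remains to prove that $X$ is Hölder on each of them.

Let $U,U'\in H_{k,Q}$ and $\delta=\|U-U'\|>0$. Since $X$ is bounded, we may assume $\delta$ is small. Let $a$ be the centre of $Q$, put $x=X(U)$, and set
$$a_i'=a_i+\langle\theta^i(U,a)-\theta^i(U',a),x\rangle/\langle u_1',x\rangle .$$
The denominator is bounded below uniformly, because $0$ is interior to $\operatorname{conv}\mathcal D$. Thus $a'\in Q$ for small $\delta$. The instances $\theta=\theta(U,a)$ and $\theta'=\theta(U',a')$ have equal means at $x$, and $\|\theta-\theta'\|\le A\delta$ for a constant $A$. Therefore $\mathcal I\le A^2\delta^2\sum_t\|x_t-x\|^2$.

In the first case, $\mathcal I\le2A^2\delta^2kT^\rho$ on $\{S(x)\le kT^\rho\}$, and we take $T=\lfloor(8kA^2\delta^2)^{-1/\rho}\rfloor$. In the second case, $\mathcal I\le4A^2\delta^2T$, and we take $T=\lfloor(16A^2\delta^2)^{-1}\rfloor$. For small $\delta$ we have $T\ge k$, so Lemma 2 and (5) give
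$$\|X(U)-X(U')\|\le2kT^{\rho-1}.$$
This is $O(\delta^{2(1-\rho)/\rho})=O(\delta^\alpha)$ in the first case and $O(\delta^{2(1-\rho)})$ in the second.

**Part (iii).** Choose $q\in(0,1/2)$ with $2q^\alpha<1$. Let $C\subset[0,1]$ be the symmetric Cantor set whose $2^n$ intervals of level $n$ have length $q^n$. In (4), place a $\varphi_j$ at the midpoint of every such interval, with weight proportional to $q^{n\alpha}$.

Let $\varphi<\varphi'$ lie in $C$, and let their smallest common interval have level $n$. Then $\varphi'-\varphi\asymp q^n$, and the total weight between them is $\asymp q^{n\alpha}$. All $g_j$ lie within angle $1/2$ of one direction. Hence the maximizers of $u(\varphi)$ and $u(\varphi')$, which are unique, are at distance $\asymp(\varphi'-\varphi)^\alpha$.

So $X$ is $\alpha$-Hölder on the closed set of frames with $u_1\in\pm u(C)$. Only countably many frames have $u_1=\pm u(\varphi_j)$ for some $j$. The remaining frames form an open set on which $X$ is locally constant. This proves $\alpha$-regularity.

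By Baire's theorem, any countable closed cover has a member containing the frames $(u(\varphi),u(\varphi+\pi/2))$ for all $\varphi$ in a nonempty relatively open subset of $C$. The two-sided estimate rules out every larger exponent on that member. $\square$

## C PROOF OF PROPOSITION 1

The key step is a lemma on semialgebraic maps that need not be continuous.

**Lemma 3** *Let $f:\Theta\times[0,1]^p\to\mathbb R^d$ be bounded and semialgebraic. Then $\Theta$ is a countable union of compact semialgebraic sets $G$, each with a constant $L$ such that*
$$\int\sup_{\theta'\in G:\ \|\theta'-\theta\|\le r}\|f(\theta',c)-f(\theta,c)\|\,dc\le Lr\qquad\text{for all }\theta\in G,\ r>0.$$

**Proof.** Let $Z$ be a closed box containing the graphs of all the maps $f(\theta,\cdot)$ in its interior. Let $g(\theta,z)$ be the distance from $z\in Z$ to the graph of $f(\theta,\cdot)$. This function is bounded, semialgebraic and $1$-Lipschitz in $z$.

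*Step 1: every semialgebraic subset of $\Theta$ is a countable union of compact semialgebraic sets $G$ such that $g$ is Lipschitz on $G\times Z$.*

We use induction on dimension, the case of a point being trivial. By (S2), it suffices to treat one cell, up to a semialgebraic subset of smaller dimension. Its parametrization is bi-Lipschitz on compact sets, so we identify the cell with an open box $O$.

Let $\Omega\subset O\times Z$ be a dense open semialgebraic set on which $g$ is analytic. By Fubini's theorem, the slice $\Omega_\theta$ is dense in $Z$ for all $\theta$ outside a nowhere dense semialgebraic set. For such $\theta$, the Lipschitz property in $z$ makes $g$ continuous at every point $(\theta,z)$.

Let $A_j(\theta)=\sup_{z\in\Omega_\theta}|\partial_jg(\theta,z)|$, where $\partial_j$ is the derivative along the $j$-th coordinate of $O$. Suppose that $A_j=\infty$ on a segment $J$ parallel to that coordinate. By (S1), there is a semialgebraic choice $z(M,s)\in\Omega_s$ with $|\partial_jg(s,z(M,s))|>M$ for all $s\in J$ and $M>0$. For each $M$, the chain rule gives
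$$M<\Big|\frac d{ds}g(s,z(M,s))\Big|+\Big\|\frac d{ds}z(M,s)\Big\|$$
at all but finitely many $s$. By (S3), the integral of the right side over $J$ is bounded independently of $M$. This is a contradiction, so $\{A_j=\infty\}$ has empty interior.

Consequently, outside a closed nowhere dense semialgebraic subset of $O$, the slices $\Omega_\theta$ are dense and all $A_j$ are finite and continuous. Cover this open set by countably many closed boxes $G$ contained in it. On $G\times Z$, the function $g$ is continuous, and its gradient is bounded on $\Omega$. Almost every segment meets the complement of $\Omega$ in finitely many points. Thus $g$ is Lipschitz on $G\times Z$.

*Step 2: integration over contexts.* Let $L_0$ be the Lipschitz constant on $G\times Z$, and put $\tau=(L_0+1)r$. If $\theta,\theta'\in G$ and $\|\theta-\theta'\|\le r$, then $(c,f(\theta',c))$ is within $\tau$ of a point of the graph of $f(\theta,\cdot)$. The integrand in the lemma is therefore at most
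$$\tau+\sup_{\|c'-c\|_\infty\le\tau}\|f(\theta,c')-f(\theta,c)\|.\tag{6}$$

Let $\phi_0$ be a coordinate of $f(\theta,\cdot)$ or its negative. Define $\phi_j(c)=\sup_{|s|\le\tau}\phi_{j-1}(c+se_j)$ for $j\in[p]$, with arguments restricted to the cube. Each $\phi_j$ is bounded and semialgebraic in $(\theta,\tau,c)$. By (S3), its variation along any coordinate line is at most a constant $V$ independent of $\theta$ and $\tau$.

The difference $\phi_j(c)-\phi_{j-1}(c)$ is at most the variation of $\phi_{j-1}$ over the segment of radius $\tau$ about $c$ in direction $e_j$. Hence $\int(\phi_j-\phi_{j-1})\,dc\le2\tau V$, and $\int(\phi_p-\phi_0)\,dc\le2p\tau V$. Summing over the $2d$ choices of $\phi_0$ bounds the integral of (6) by $(1+4dpV)\tau$. $\square$

For the general model, apply Lemma 3 to $f=x$ and take $W_k=\mathbb R^d$.

For the finite model, let $W(\theta)$ be the smallest subspace containing $x(\theta,c)$ for almost every $c$. Up to a null set, split the cube into finitely many open cells on which all $a_j$ are analytic. For such a cell $O$, call $(O,j)$ active if $\{c\in O:x(\theta,c)=a_j(c)\}$ has nonempty interior.

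If $(O,j)$ is active, any linear functional vanishing on $W(\theta)$ vanishes on all of $a_j(O)$, by analyticity. Inactive pairs account for a null set of contexts. Thus $W(\theta)$ is the sum of the spaces $\operatorname{span}a_j(O)$ over active pairs. It takes finitely many values, and each level set $\Theta_W=\{\theta:W(\theta)=W\}$ is semialgebraic.

For each value $W$, apply Lemma 3 to $f=x_W$ to obtain sets $G_j$. Write $\Theta_W$ as a countable union of compact semialgebraic sets $H_l$. The sets $\{\theta\in H_l:P_W\theta\in G_j\}$, paired with $W$, cover $\Theta_W$. They satisfy (3) because $x_W(\theta,c)=x_W(P_W\theta,c)$. $\square$

## D PROOF OF THEOREM 2

**Identifying the piece.** Theorem 2 of Abbasi-Yadkori et al. (2011) states that, with probability at least $1-\delta$,
$$\|\hat\theta_t^i-\theta_*^i\|_{V_t}\le1+\sqrt{\ln\det V_t+2\ln(1/\delta)} .$$
Since $\det V_t\le t^d$, we get $\mathbb P(\theta_*\notin\mathcal C_t)\le t^{-2}$.

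The forced arms are i.i.d., with second moment matrix at least $2\mu I$ for some $\mu>0$. Exactly $n_t$ of them precede an unforced round $t$. For such a round, define
$$\mathcal G_t=\{\theta_*\in\mathcal C_t,\ V_t\succeq\mu n_tI\}.$$
Hoeffding's inequality, applied entrywise, gives $\mathbb P(\mathcal G_t^c)\le t^{-2}+Ce^{-n_t/C}$. This is summable for both schedules.

On $\mathcal G_t$, every point of $\mathcal C_t$ is within $r_t:=2\gamma_t\sqrt{m/(\mu n_t)}$ of $\theta_*$, and $r_t\to0$. Let $k_*$ be the least index with $\theta_*\in F_{k_*}$. The earlier pieces are at positive distance from $\theta_*$. Hence there is a deterministic $t_0$ such that step 4 selects $k_*$ on $\mathcal G_t$ for all $t>t_0$.

Call round $t$ *good* if it is unforced, $t>t_0$ and $\mathcal G_t$ holds. The expected number of other rounds up to $T$ is at most $n_T+O(1)$.

**Regret in a good round.** Write $W=W_{k_*}$, $P=P_W$ and $L=L_{k_*}$. Let $\omega(c,r)\le2$ denote the integrand of (3) at $\theta_*$. Almost surely, $x_t^*=x_W(\theta_*,c_t)$, and both $x_t^*$ and $x_t=x_W(\tilde\theta_t,c_t)$ lie in $W$. Here $\tilde\theta_t\in F_{k_*}\cap\mathcal C_t$ is the parameter used in step 5.

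Suppose that $V_t\succeq vP$, and put $r=2\gamma_t\sqrt{m/v}$. Then $\|P(\tilde\theta_t-\theta_*)\|$ and $\|P(\hat\theta_t-\theta_*)\|$ are at most $r$. In particular, $\|x_t^*-x_t\|\le\omega(c_t,r)$. By the definition of $x_W$ and by step 5,
$$\langle\tilde\theta_t^1,x_t^*-x_t\rangle\le0,\qquad\langle\hat\theta_t^2,x_t^*-x_t\rangle\le1/t .$$
It follows that $\max(\Delta_t^1,\Delta_t^2)\le r\,\omega(c_t,r)+1/t$. Goodness and $V_t$ are determined by the past, so (3) yields
$$\mathbb E\big[\max_{i\le m}\Delta_t^i\mid\text{past}\big]\le\kappa Lr,\qquad\mathbb E\big[\max_{i\le2}\Delta_t^i\mid\text{past}\big]\le\kappa Lr^2+1/t.\tag{7}$$

**Part (i).** Take $v=\mu n_t$, so that $r^2=O(t^{-\beta}\ln(t+1))$. Summing (7) gives $\mathbb ER_+^2=\widetilde O(T^\beta+T^{1-\beta})$ and $\mathbb ER_+=\widetilde O(T^\beta+T^{1-\beta/2})$. For $\beta\in[1/2,2/3]$ these are the stated bounds.

**Part (ii).** We show that the unforced rounds explore $W$ at a linear rate. The arms $x_s^*$ are i.i.d., and minimality of $W$ gives $\mathbb E[x_s^*x_s^{*\top}]\succeq2\nu P$ for some $\nu>0$. Let $N_t$ count the rounds before $t$ that are not good. Keeping only the good rounds in $V_t$, and comparing each $x_s$ with $x_s^*$, gives
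$$V_t\succeq\sum_{s<t}x_s^*x_s^{*\top}-\Big(N_t+2\sum_{s<t}\omega(c_s,r_s)\Big)P.$$
Each of the following holds with probability $1-O(1/t)$.

* The first sum is at least $\frac32\nu tP$, by Chebyshev's inequality.
* $N_t\le\nu t/4$, by Markov's inequality. Indeed, $N_t$ is at most $n_t+t_0$ plus a variable of bounded mean.
* $\sum_{s<t}\omega(c_s,r_s)\le\nu t/8$, by Chebyshev's inequality. The terms are independent and bounded, and their means are at most $\kappa Lr_s\to0$.

Thus $V_t\succeq\nu tP$ with probability $1-O(1/t)$, and the exceptional rounds cost $O(\ln T)$ in expectation. Apply (7) with $v=\nu t$, so that $r^2=O(\ln(t+1)/t)$. Summing over $t$ and adding $n_T=O(\ln^2T)$ gives both bounds. $\square$

## E PROOF OF THEOREM 3

**Part (i).** The support function $h(u)=\max_{x\in\mathcal D}\langle u,x\rangle$ is semialgebraic. It is therefore analytic on finitely many open cells with dense union. Where $h$ is differentiable, $\nabla h(u)$ is the unique maximizer. If the Hessian vanished on all these cells, $h$ would be the maximum of finitely many linear functions, and $\operatorname{conv}\mathcal D$ would be a polytope.

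So the Hessian is nonzero on some open set, on which $h$ cannot vanish identically. By homogeneity, there are a closed ball $N$ inside the unit ball, a unit vector $v$ and $\eta>0$ such that $h$ is $C^2$ near $N$ and
$$|h|\ge\eta,\qquad v^\top\nabla^2h\,v\ge\eta\qquad\text{on }N.$$

There is $M$ with $h(u+w)\le h(u)+\langle\nabla h(u),w\rangle+M\|w\|^2$ for all $u\in N$ and $w\in\mathbb R^d$. For small $w$ this is Taylor's theorem, and otherwise it follows because $h$ is $1$-Lipschitz. For $x\in\mathcal D$, use $\langle u+w,x\rangle\le h(u+w)$ with $w=(x-\nabla h(u))/(2M)$ to obtain
$$\|x-\nabla h(u)\|^2\le4M\langle u,\nabla h(u)-x\rangle.\tag{8}$$

For $u$ interior to $N$ and small $\varepsilon>0$, let
$$u_\varepsilon=\frac{h(u)}{h(u)+\varepsilon\langle v,\nabla h(u)\rangle}\,(u+\varepsilon v).$$
Then $\langle u_\varepsilon-u,\nabla h(u)\rangle=0$ and $\|u_\varepsilon-u\|\le A\varepsilon$, where $A=2+2/\eta$. Also $\nabla h(u_\varepsilon)=\nabla h(u+\varepsilon v)$. Consider two instances that differ only in having first objectives $u$ and $u_\varepsilon$. With $R^1$ computed under $u$, we have
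$$\mathcal I\le4MA^2\varepsilon^2R^1(T),\qquad\langle v,\nabla h(u_\varepsilon)-\nabla h(u)\rangle\ge\eta\varepsilon.\tag{9}$$

*The $\sqrt T$ bound.* Suppose an algorithm does not suffer $\sqrt T$. Fix $0<\zeta<\min(A^{-2},\eta^2)/(16M)$. Uniformize the bound $R^1\le\zeta\sqrt T$ over the instances $\theta^1=u\in N$. Take $u$ interior to the resulting set, and let $\varepsilon=T^{-1/4}$ with $T$ large. By (9) and Lemma 2, some trajectory satisfies the bound under both $u$ and $u_\varepsilon$. On it, (8) gives
$$\eta^2\sqrt T\le T\|\nabla h(u_\varepsilon)-\nabla h(u)\|^2\le16M\zeta\sqrt T,$$
a contradiction.

*Three objectives.* Use the instances $(u,v,-v)$ with $u\in N$, for which $R(T)\ge|\sum_t\langle v,\nabla h(u)-x_t\rangle|$. Uniformize $R^1\le kT^\beta$ on a closed ball $N_1\subset N$. Set $\varepsilon_0=(16MA^2k)^{-1/2}$ and $\zeta=\eta\varepsilon_0/3$.

If the algorithm does not suffer $T^{1-\beta/2}$, we can also uniformize $R\le\zeta T^{1-\beta/2}$ on a ball $N_2\subset N_1$. Let $u$ be its centre and $\varepsilon=\varepsilon_0T^{-\beta/2}$, with $T$ large. Under $u$, both bounds hold together with probability at least $4/5$, and then $\mathcal I\le1/4$. Lemma 2 gives a trajectory with $R\le\zeta T^{1-\beta/2}$ under both instances. By (9), $\eta\varepsilon T\le2\zeta T^{1-\beta/2}$, which contradicts the choice of $\zeta$.

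Finally, an algorithm that does not suffer $T^{2/3}$ has $R^1$ weakly $O(T^{2/3})$. The case $\beta=2/3$ rules this out.

**Part (ii).** In (2), let $n$ count the plays of the nonzero arm, and let $n(s)=|\{t\le T:c_t\ge s\}|$. Then $R(T)\ge|n-n(s)|/2$. Almost surely no context equals $s$, so Lemma 1 applies to this family.

If the algorithm does not suffer $\sqrt T$, uniformize $R\le\sqrt T/10$ on an interval of values of $s$. Take $s$ in its interior and $s'=s+T^{-1/2}$. Then $\mathcal I\le1/16$ on every trajectory, and $n(s)-n(s')\ge\sqrt T/2$ with probability tending to one. For large $T$, Lemma 2 gives a trajectory on which this inequality and both regret bounds hold. The regret bounds force $n(s)-n(s')\le0.4\sqrt T$, a contradiction. $\square$

## F PROOF OF THEOREM 4

**Upper bound in (i).** Run steps 1–3 of SOLO with a fixed basis and $n_t=\lceil t^{2/3}\rceil$. Among the arms that maximize $\langle\theta^1,\cdot\rangle$ for some $\theta\in\mathcal C_t$, play one that maximizes $\langle\hat\theta_t^2,\cdot\rangle$. This candidate set is compact, and it contains $x_t^*$ on the event $\mathcal G_t$ of Appendix D. On that event, $\Delta_t^1,\Delta_t^2\le r_t\|x_t^*-x_t\|\le2r_t$. Summing gives $\widetilde O(T^{2/3})$.

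**The body.** Let $C$ be the middle-thirds Cantor set. Let $Q=\{\varphi_1,\varphi_2,\dots\}$ be the set of right endpoints of its construction intervals. Both $Q$ and $C\setminus Q$ are dense in $C$. Each $\varphi_j$ has an interval free of $C$ immediately to its right, and $\varphi_j-3^{-n}\in C$ for large $n$. Let $\mathcal Z$ be the body (4) with $w_j=2^{-j}$.

**Lower bound in (i).** Suppose an algorithm on $\mathcal Z$ does not suffer $T^{2/3}$. Consider the instances $(s\,u(\varphi),e_2)$ with $(\varphi,s)\in C\times[1/2,1]$. The regret $R^1$ is continuous in the instance, so we can uniformize $R^1\le T^{2/3}$ on a relatively open set $O$. Pick $(\varphi_j,s)\in O$ with $1/2<s<1$, and call this instance $\theta$.

Its optimal arm $a$ has $\sigma_l=1$ when $\varphi_l\le\varphi_j$, and $\sigma_l=-1$ otherwise. So $a$ maximizes both $u(\varphi_j)$ and $u(\varphi_j+\tau)$ for a small fixed $\tau>0$. These two vectors are independent, so for some constant $\Lambda_0$,
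$$\|a-x\|\le\Lambda_0\langle u(\varphi_j)+u(\varphi_j+\tau),a-x\rangle\qquad\text{for all }x\in\mathcal Z.$$
Both vectors are nonnegative combinations of $\theta^1$ and $\theta^2$. Hence $\sum_t\|x_t-a\|\le\Lambda R(T)$ under $\theta$, for some constant $\Lambda$.

For $\varepsilon=3^{-n}$, let $\theta'=(s'u(\varphi_j-\varepsilon),e_2)$, with $s'$ chosen so that $\theta$ and $\theta'$ have equal means at $a$. Since $\langle u(\varphi_j),a\rangle>0$, for large $n$ we have $\|\theta-\theta'\|\le A\varepsilon$ for a constant $A$, and $(\varphi_j-\varepsilon,s')\in O$. Under $\theta'$, the arm $a-2w_jg_j$ beats $a$ on the first objective by $2s'w_j\sin\varepsilon\ge w_j\varepsilon/2$.

Take $T=\lceil(6/(w_j\varepsilon))^3\rceil$, so that $\varepsilon^2T^{2/3}\le72/w_j^2$. Fix $\zeta>0$ with $\Lambda\zeta\le\min\{1,w_j^2/(576A^2)\}$. For large $n$, the event $R\le\zeta T^{2/3}$ has probability at least $9/10$ under $\theta$. On it, $\mathcal I\le2A^2\varepsilon^2\Lambda\zeta T^{2/3}\le1/4$. By Lemma 2, some trajectory in this event has $R^1\le T^{2/3}$ under $\theta'$. But under $\theta'$ that trajectory has
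$$R^1\ge w_j\varepsilon T/2-\sum_t\|x_t-a\|\ge3T^{2/3}-T^{2/3},$$
a contradiction.

**Part (ii).** Let $\mathcal D=\operatorname{conv}\big((\mathcal Z\times\{0\})\cup\{e_3\}\big)$, the cone over $\mathcal Z$ with apex $e_3$. For $\varphi\in C$, define
$$y(\varphi)=\sum_{\varphi_j<\varphi}w_jg_j-\sum_{\varphi_j\ge\varphi}w_jg_j .$$
Each set $\{\varphi\in C:\varphi>\varphi_j\}$ is both open and closed in $C$, and the series converges uniformly. So $y$ is continuous on $C$, and so is the family of instances
$$\theta^1=\tfrac12\big(u(\varphi),\langle u(\varphi),y(\varphi)\rangle\big),\qquad\theta^2=\tfrac12\big(0,1,y_2(\varphi)\big),\qquad\theta^3=e_3,$$
where $y_2$ is the second coordinate of $y$. The first two objectives are tied between $(y(\varphi),0)$ and the apex. There are two cases.

* If $\varphi\notin Q$, the first objective is maximized exactly on the segment between these two points. The second is constant on it, and the third selects the apex. The optimal arm has height $1$.
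* If $\varphi=\varphi_j$, the first objective is maximized on the triangle with the additional vertex $(y(\varphi)+2w_jg_j,0)$. The second selects that vertex, since $\langle e_2,g_j\rangle=\cos\varphi_j>0$. The optimal arm has height $0$.

In both cases the optimal arm $x^*$ is unique. The continuous function $x\mapsto\max_i\langle\theta^i,x^*-x\rangle$ is therefore positive on $\mathcal D\setminus\{x^*\}$. Its value at the average arm $\bar x_T=T^{-1}\sum_tx_t$ is $R(T)/T$. By compactness, each $\varphi$ has a $\zeta>0$ such that $R(T)\le\zeta T$ implies $\|\bar x_T-x^*\|<1/2$.

Let $\pi_T(\varphi)$ be the probability that $\bar x_T$ has height above $1/2$. It is continuous in $\varphi$ by Lemma 1. If the algorithm does not suffer $T$, then eventually $\pi_T(\varphi)\ge9/10$ for each $\varphi\notin Q$, and eventually $\pi_T(\varphi)\le1/10$ for each $\varphi\in Q$. So $C$ is covered by the countably many closed sets
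$$\{\varphi:\pi_T(\varphi)\ge9/10\ \ \forall T\ge k\}\subset C\setminus Q,\qquad\{\varphi:\pi_T(\varphi)\le1/10\ \ \forall T\ge k\}\subset Q .$$
None of them has interior in $C$, because $Q$ and $C\setminus Q$ are both dense. This contradicts Baire's theorem. $\square$
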